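\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{{\mathbf X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\sloppy
\title[Co-difference and effective sample size]{The co-difference determines the effective sample size of a symmetric stable time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary symmetric $\alpha$-stable time series, $0<\alpha<2$, is often said to have long memory if its co-difference $\tau$ is not absolutely summable. This paper gives that definition an exact statistical meaning. For every such series with unit scale and every sample size $n$, the mean squared Kolmogorov--Smirnov error of the empirical distribution function is of order $n^{-1}\sum_{|k|<n}|\tau(k)|$, with constants that depend only on $\alpha$. The empirical process has a Gaussian limit at rate $\sqrt n$ if and only if $\sum|\tau(k)|<\infty$. The same condition characterizes the invariance principle for all bounded functions of finitely many observations. No linear structure, mixing or ergodicity is assumed. We also characterize the central limit theorem for all square integrable functions of one observation. For stable ARTFIMA models we obtain the order of the error uniformly in $n$ and in the tempering parameter $\lambda\in(0,1]$.
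\end{abstract}

\maketitle

\section{Introduction}
A symmetric $\alpha$-stable ($S\alpha S$) time series with $\alpha<2$ has no covariance function. The usual substitute is the co-difference $\tau$, see \cite{ST}. Its decay was computed by Kokoszka and Taqqu \cite{KT} for the stable ARFIMA model, and by Kabala and Sabzikar \cite{KS} for the tempered version, ARTFIMA. The latter authors define long memory by $\sum|\tau(k)|=\infty$, and they speak of semi-long range dependence when the sum is finite but large. These definitions rest on an analogy with covariances. The co-difference uses a single value of a bivariate characteristic function, it can be negative, and it is not evident that its sum controls any statistic. A qualitative link is known: the series is mixing exactly when $\tau(k)\to0$, see Rosi\'nski and \.Zak \cite{RZ}.

The available central limit theorems use other hypotheses. Hsing \cite{Hsing} and Pipiras and Taqqu \cite{PT} treated bounded functions of moving averages with $\sum|a_j|^{\alpha/2}<\infty$. Pipiras, Taqqu and Abry \cite{PTA} proved covariance bounds and added a class of unbounded functions for $\alpha>1$. Rates for smooth functions are given in \cite{BPT}, and $\ell^p$ functionals of series generated by dissipative flows are studied in \cite{lp}. For power law coefficients with slower decay, Surgailis \cite{Surg} found non-Gaussian limits. Closest to our question is the work of Makogin, Oesting, Rapp and Spodarev \cite{MORS}, who define memory through covariances of level exceedances. For nonnegative coefficients they prove short memory if $\sum a_j^{\alpha/2}<\infty$ and long memory if $\sum_{i,j}\min(a_i,a_j)^\alpha=\infty$.

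This paper shows that the co-difference gives a complete criterion for all stationary $S\alpha S$ series, $0<\alpha<2$. Normalize the scale to one, and let $F$ and $F_n$ be the marginal and empirical distribution functions. The first main result is
\begin{equation}\label{main}
\frac{c_\alpha}{n}\sum_{|k|<n}|\tau(k)|\ \le\ \E\sup_{u\in\R}|F_n(u)-F(u)|^2\ \le\ \frac{C_\alpha}{n}\sum_{|k|<n}|\tau(k)|,\qquad n\ge1 .
\end{equation}
In this sense $n$ observations are worth $n/\sum_{|k|<n}|\tau(k)|$ independent ones. The constants do not depend on the model, so \eqref{main} covers short, semi-long and long memory at once. The second main result is a dichotomy. If $\sum|\tau(k)|<\infty$, the empirical process and the partial sums of all bounded functions have Gaussian limits at rate $\sqrt n$. Otherwise, for every $u>0$, the number of observations outside $[-u,u]$ is not tight at that rate, under any centering and along any subsequence.

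Section \ref{sec:model} sets up the notation. Section \ref{sec:dep} bounds variances and joint densities. Section \ref{sec:est} contains the two main results and a criterion for the central limit theorem on all of $L^2$. Section \ref{sec:app} applies them to moving averages and to the ARTFIMA model. The proofs, with credits for the techniques they borrow, are in the appendix, Section \ref{proofs}.

\section{Stable time series and the co-difference}\label{sec:model}
Throughout, $0<\alpha<2$, and $\xi$ is a random variable with $\E e^{i\theta\xi}=e^{-|\theta|^\alpha}$, distribution function $F$ and density $\phi$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $\alpha$. We use the standard facts \cite{Zol} that $\phi$ is smooth and even, and that
\begin{equation}\label{density}
\phi(x)\asymp(1+|x|)^{-1-\alpha},\qquad |\phi'|\le C\phi,\qquad \phi'<0\ \text{ on }(0,\infty).
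\end{equation}

{\bf Assumption 1:} The variables $X(t)$, indexed by a finite or countable set, are jointly $S\alpha S$, and each has the law of $\xi$.

{\bf Assumption 2:} Assumption 1 holds, the index set is $\Z$, and $\{X(t)\}$ is stationary.

Any nonzero stationary $S\alpha S$ series satisfies Assumption 2 after division by its scale. Under Assumption 1 there are a $\sigma$-finite measure space $(S,\mu)$ and functions $f_t$ with $\int|f_t|^\alpha d\mu=1$ such that, for finite $I$,
\[
\Psi_I(\theta):=-\log\E e^{i\sum_{t\in I}\theta_tX(t)}=\int\Big|\sum_{t\in I}\theta_tf_t\Big|^\alpha d\mu ,
\]
see \cite[Chapter 13]{ST}. Let $\nu_0(dr)$ be the multiple of $|r|^{-1-\alpha}dr$ with $\int(1-\cos r)\nu_0(dr)=1$. Put $\nu=\nu_0\otimes\mu$ and $x_t(r,\omega)=rf_t(\omega)$. Off the origin, the image of $\nu$ under $(x_t)_{t\in I}$ is the L\'evy measure of $(X(t))_{t\in I}$. We realize the series from a Poisson process $N$ with intensity $\nu$, as the almost sure limit
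\begin{equation}\label{poisson}
X(t)=\lim_{j\to\infty}\int x_t\one\{|x_t|>1/j\}\,dN .
\end{equation}

\begin{defn}
The {\it co-difference} of $X(s)$ and $X(t)$ is $\tau_{st}=2-\int|f_s-f_t|^\alpha d\mu$. With $w(x)=\min(1,|x|)$, we also put
\[
\chi_{st}=\int\min(|f_s|,|f_t|)^\alpha d\mu,\quad
\rho_{st}=\int|f_sf_t|^{\alpha/2}d\mu,\quad
\kappa_{st}=\int w(x_s)w(x_t)\,d\nu .
\]
For finite $I$, let $V(I)=\sum_{s,t\in I}\tau_{st}$. Under Assumption 2 we write $\tau(k)=\tau_{0k}$, likewise $\chi(k),\rho(k),\kappa(k)$, and
\[
V_n=V(\{1,\dots,n\}),\qquad T_n=\sum_{|k|<n}|\tau(k)| .
\]
\end{defn}

\section{Dependence structure of stable time series}\label{sec:dep}
One co-difference says little about the dependence of a pair. The next proposition shows that sums of co-differences behave better: they admit no substantial cancellation.

\begin{prop}\label{prop:sum}
Under Assumption 1, for every finite $I$,
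\[
V(I)\asymp\sum_{s,t\in I}|\tau_{st}|\asymp\sum_{s,t\in I}\chi_{st}\asymp\sum_{s,t\in I}\kappa_{st}.
\]
Under Assumption 2, $\ V_n/n\asymp T_n\asymp\sum_{|k|<n}\chi(k)\asymp\sum_{|k|<n}\kappa(k)$.
\end{prop}

For measurable $K:\R\to\R$, let $\|K\|_*^2=\E[K(\xi)^2\ell(\xi)^2]$, where $\ell(x)=\log(e+|x|)$. This is finite whenever $K(\xi)$ has a finite moment of some order larger than two.

\begin{theorem}\label{thm:var}
Suppose that Assumption 1 holds and $I$ is finite.
\begin{itemize}
\item[(a)] If $\|K\|_*<\infty$, then
\[
\sum_{s,t\in I}\big|\Cov\big(K(X(s)),K(X(t))\big)\big|\le C\|K\|_*^2\,V(I).
\]
\item[(b)] For $u>0$, $\ \Var\sum_{t\in I}\one\{|X(t)|>u\}\ge c_uV(I)$, where $c_u>0$ depends only on $\alpha$ and $u$.
\end{itemize}
\end{theorem}

To handle discontinuous functions we need bounds on joint densities. For a function $\psi$ on $\R^l$, put
\[
\|\psi\|_W=\int\sup_{y\in[-1,1]^l}|\psi(x+y)|\,dx .
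\]
This norm is translation invariant. It dominates the $L^1$ norm, and also the sum of $\sup|\psi|$ over the unit cubes of the integer lattice.

\begin{lemma}\label{lem:dens}
Under Assumption 1, let $|I|=l$ and suppose that $\Psi_I(\theta)\ge\varepsilon|\theta|^\alpha$ on $\R^l$ for some $\varepsilon>0$. Then $(X(t))_{t\in I}$ has a smooth density $\phi_I$. For every multi-index $\beta$ and every partition $I=I'\cup I''$,
\[
\|\partial^\beta\phi_I\|_W\le C,\qquad
\|\phi_I-\phi_{I'}\otimes\phi_{I''}\|_W\le C\sum_{s\in I',\,t\in I''}\kappa_{st},
\]
where $C$ depends only on $\alpha,l,\varepsilon,\beta$. The hypothesis holds with $\varepsilon=1/2$ if $l\le4$ and $\kappa_{st}\le\delta:=1/48$ for all distinct $s,t\in I$.
\end{lemma}

\section{Estimation of the marginal distribution}\label{sec:est}
Let $F_n(u)=n^{-1}\sum_{t=1}^n\one\{X(t)\le u\}$, and let $\|\cdot\|_2$ be the norm of $L^2(\PP)$. We begin with weakly dependent subsamples.

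\begin{defn}
A finite set $I$ is {\it sparse} if $\sum_{s\in I,\,s\ne t}\kappa_{st}\le\delta$ for every $t\in I$.
\end{defn}

\begin{lemma}\label{lem:sparse}
Under Assumption 1, let $I$ be sparse with $n\ge1$ elements, and put $G(u)=n^{-1/2}\sum_{t\in I}(\one\{X(t)\le u\}-F(u))$. For all integers $i,j\ge0$,
\begin{align}
\Big\|\sup_{|u-v|\le2^{-j}}|G(u)-G(v)|\Big\|_2&\le C\big(2^{-j/4}+n^{-1/4}\log(2n)\big),\label{modulus}\\
\Big\|\max_{u\in2^{-j}\Z,\ 2^i\le|u|\le2^{i+1}}|G(u)|\Big\|_2&\le C(i+1)(i+j+1)2^{-i\alpha/2}.\label{tail}
\end{align}
Moreover, $\|\sup_u|G(u)|\,\|_2\le C$.
\end{lemma}

The first main theorem is a finite sample inequality. Its upper bound does not need stationarity.

\begin{theorem}\label{thm:KS}
\begin{itemize}
\item[(a)] Let $X(1),\dots,X(n)$ satisfy Assumption 1, and let $\Lambda$ be the largest eigenvalue of the matrix $(\tau_{st})$. Then
\[
\E\sup_u|F_n(u)-F(u)|^2\le C\Lambda/n .
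\]
\item[(b)] Under Assumption 2, for all $n\ge1$,
\[
\E\sup_u|F_n(u)-F(u)|^2\asymp T_n/n .
\]
\end{itemize}
\end{theorem}

The second main theorem identifies summability of the co-difference as the boundary of the classical limit theory. For $k\ge1$ and $K:\R^k\to\R$, put $\X(t)=(X(t),\dots,X(t+k-1))$ and
\[
S_n(K,s)=\frac1{\sqrt n}\sum_{t=1}^{\lfloor ns\rfloor}\big(K(\X(t))-\E K(\X(0))\big),\quad
\sigma^2(K)=\sum_{t\in\Z}\Cov\big(K(\X(0)),K(\X(t))\big).
\]
Let $M_n(u)=\sum_{t=1}^n\one\{|X(t)|>u\}$. Gaussian limits below are allowed to have variance zero.

\begin{theorem}\label{thm:dich}
Suppose that Assumption 2 holds. If $\sum_k|\tau(k)|<\infty$, then the following hold, and all the covariance series involved converge absolutely.
\begin{itemize}
\item[(a)] For every $k$ and every bounded measurable $K:\R^k\to\R$, the process $S_n(K,\cdot)$ converges weakly in $D[0,1]$ to a Brownian motion with variance $\sigma^2(K)$.
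\item[(b)] For every $K:\R\to\R$ with $\|K\|_*<\infty$, $S_n(K,1)$ converges in law to a centered normal variable with variance $\sigma^2(K)$.
\item[(c)] The process $\sqrt n(F_n-F)$ converges weakly in $\ell^\infty(\R)$ to a continuous centered Gaussian process with covariance $\sum_t\Cov(\one\{X(0)\le u\},\one\{X(t)\le v\})$.
\end{itemize}
If $\sum_k|\tau(k)|=\infty$, then each of {\rm(a), (b), (c)} fails. In fact, for every $u>0$,
\begin{equation}\label{nontight}
\inf_{L>0}\ \liminf_{n\to\infty}\ \inf_{a\in\R}\ \PP\big(|M_n(u)-a|>L\sqrt n\big)>0 .
\end{equation}
\end{theorem}

The logarithmic weight in part (b) cannot simply be dropped. The full space $L^2$ has its own criterion.

\begin{theorem}\label{thm:L2}
Under Assumption 2, the following are equivalent, where $K$ ranges over the measurable functions on $\R$ with $\E K(\xi)^2<\infty$.
\begin{itemize}
\item[(a)] $\sum_k\rho(k)<\infty$.
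\item[(b)] For every $K$, $S_n(K,1)$ converges in law to a centered normal variable.
\item[(c)] For every $K$, $S_n(K,1)$ is bounded in probability.
\end{itemize}
\end{theorem}

\begin{rem}
\begin{itemize}
\item[(a)] Statement \eqref{nontight} does not follow from the variance bounds. Under long memory, rare large shocks can dominate the variance. In the models of \cite{Surg}, typical fluctuations are of smaller order than the root mean square given by Theorem \ref{thm:KS}.
\item[(b)] The restriction $\alpha<2$ is essential. Gaussian covariances can sum to zero, unlike the sums in Proposition \ref{prop:sum}. Also, for a Gaussian series $M_n(u)$ is asymptotically normal at rate $\sqrt n$ as soon as the squared covariances are summable \cite{BM}.
\end{itemize}
\end{rem}

\section{An application to ARTFIMA time series}\label{sec:app}
Let $\{Z(t)\}$ be independent copies of $\xi$. In this section $F$ denotes the marginal distribution function of the series at hand, whatever its scale.

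\begin{cor}\label{cor:MA}
Let $X(t)=\sum_ja_jZ(t-j)$ with $\sum_j|a_j|^\alpha=1$, and let $a_1^*\ge a_2^*\ge\cdots$ be the decreasing rearrangement of $(|a_j|)$. Each of {\rm(a), (b), (c)} in Theorem \ref{thm:dich} holds if and only if $\sum_jj(a_j^*)^\alpha<\infty$. The statements of Theorem \ref{thm:L2} hold if and only if $\sum_j|a_j|^{\alpha/2}<\infty$.
\end{cor}

\begin{rem}
Coefficients proportional to $(j\log j)^{-2/\alpha}$, $j\ge2$, satisfy the first condition but not the second. The same kernel settles a conjecture of \cite[Remark 3.8]{MORS} in the negative. It states that a continuous time $S\alpha S$ moving average has long memory, in the sense of exceedance covariances, exactly when its kernel is not in $L^{\alpha/2}$. Take the normalized kernel proportional to $(x\log x)^{-2/\alpha}\one\{x\ge2\}$, which is not in $L^{\alpha/2}$. Then $\kappa_{0t}$ decreases in $t\ge0$, and $\chi(k)\asymp1/(k\log^2k)$ for $k\ge2$. So $\int\kappa_{0t}\,dt<\infty$ by Proposition \ref{prop:sum}. Also $|\Cov(\one\{X(0)>u\},\one\{X(t)>v\})|\le C\kappa_{0t}$ for all $u,v$, by Lemma \ref{lem:dens} if $\kappa_{0t}\le\delta$ and trivially otherwise. Hence the process has short memory in their sense.
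\end{rem}

The stable ARTFIMA$(p,d,\lambda,q)$ series of \cite{KS} is
\[
X(t)=\Theta(B)\Phi(B)^{-1}(1-e^{-\lambda}B)^{-d}Z(t),
\]
where $B$ is the backward shift and $\Phi,\Theta$ are real polynomials of degrees $p,q$. The value $\lambda=0$, admissible for $d<1-1/\alpha$, gives the ARFIMA model.

\begin{theorem}\label{thm:artfima}
Suppose that $\Phi$ and $\Theta$ have no zeros in the closed unit disk and that $d\in\R\setminus\{0,-1,-2,\dots\}$. Put $m=\min(n,1/\lambda)$. For all $n\ge1$ and $0<\lambda\le1$,
\[
n\,\E\sup_u|F_n(u)-F(u)|^2\asymp
\begin{cases}
1,&d<1-2/\alpha,\\
\log(em),&d=1-2/\alpha,\\
m^{2-\alpha(1-d)},&1-2/\alpha<d<1-1/\alpha,\\
m\log\big(e/(\lambda m)\big)/\log(e/\lambda),&d=1-1/\alpha,\\
m,&d>1-1/\alpha,
\end{cases}
\]
with constants depending only on $\alpha,d,\Phi,\Theta$. The first three lines also hold for $\lambda=0$, with $m=n$.
\end{theorem}

\begin{rem}
This quantifies semi-long range dependence. The sum of the absolute co-differences diverges as $\lambda\to0$, as asserted in \cite{KS}, precisely when $d\ge1-2/\alpha$. The solar flare fit in \cite{KS} has $\alpha=1.639$ and $d=0.611$. It falls in the last case, where the effective sample size is of order $\max(1,n\lambda)$.
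\end{rem}

\section{Appendix}\label{proofs}
Put $c_0=\nu_0(|r|>1)$. We often use the scaling identity
\begin{equation}\label{scaling}
\int h(ra)\,\nu_0(dr)=|a|^\alpha\int h\,d\nu_0\qquad(h\ge0,\ h(0)=0).
\end{equation}
Together with the Cauchy--Schwarz inequality and $|ab|=\min(|a|,|b|)\max(|a|,|b|)$, it gives
\begin{equation}\label{compare}
c_0\chi_{st}=\nu(|x_s|>1,|x_t|>1)\le\kappa_{st}\le C\rho_{st},\qquad
\chi_{st}\le\rho_{st}\le\min\big(1,\sqrt{2\chi_{st}}\big).
\end{equation}

\medskip
{\it Proof of Proposition \ref{prop:sum}:}
We start from the L\'evy measure form of the co-difference, as in \cite{RZ}:
\begin{equation}\label{levyform}
\tau_{st}=\int\big[(1-\cos x_s)(1-\cos x_t)+\sin x_s\sin x_t\big]d\nu .
\end{equation}
The integrand is the real part of $(e^{ix_s}-1)(e^{-ix_t}-1)$. Hence $(\tau_{st})$ is nonnegative definite and $|\tau_{st}|\le4\kappa_{st}$. For $|a|\le|b|$, two uses of the concavity of $y\mapsto y^{\alpha/2}$ give
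\begin{align*}
\int(1-\cos ra)(1-\cos rb)\,\nu_0(dr)&=|a|^\alpha+|b|^\alpha-\tfrac12|a+b|^\alpha-\tfrac12|a-b|^\alpha\\
&\ge|a|^\alpha+|b|^\alpha-(a^2+b^2)^{\alpha/2}\ge(1-\alpha/2)|a|^\alpha .
\end{align*}
The sine terms of \eqref{levyform} sum to $\int(\sum_{t\in I}\sin x_t)^2d\nu\ge0$. Therefore
\begin{equation}\label{chain}
(1-\alpha/2)\sum_{s,t\in I}\chi_{st}\le V(I)\le\sum_{s,t\in I}|\tau_{st}|\le4\sum_{s,t\in I}\kappa_{st}.
\end{equation}

For a function $h$ with $h(0)=0$, let $h_j(r)=h(r)\one\{2^j\le|r|<2^{j+1}\}$ and $[h]=\sum_{j\in\Z}\|h_j\|_{L^2(\nu_0)}$. The integral $\int|h_j(ra)h_j(rb)|\nu_0(dr)$ vanishes unless $ab\ne0$ and $1/2<|a/b|<2$. In that case, by \eqref{scaling}, it is at most
\[
|ab|^{\alpha/2}\|h_j\|_{L^2(\nu_0)}^2\le2\min(|a|,|b|)^\alpha\|h_j\|_{L^2(\nu_0)}^2 .
\]
Take $a=f_s$, $b=f_t$, integrate over $\mu$, and sum over $s,t$. Minkowski's inequality in $j$ then yields
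\begin{equation}\label{shell}
\int\Big(\sum_{t\in I}|h(x_t)|\Big)^2d\nu\le2[h]^2\sum_{s,t\in I}\chi_{st}.
\end{equation}
Since $[w]\le C\sum_j\min(1,2^j)2^{-j\alpha/2}<\infty$, the choice $h=w$ closes the chain \eqref{chain}.

Under Assumption 2, nonnegative definiteness gives $V_{2n}\le4V_n$. If $g$ is any of $|\tau|,\chi,\kappa$, then
\[
\sum_{s,t=1}^ng(s-t)\le n\sum_{|k|<n}g(k)\le\sum_{s,t=1}^{2n}g(s-t).
\]
The left side is at least $cV_n$ and the right side is at most $CV_n$.
\hfill $\Box$

\medskip
{\it Proof of Theorem \ref{thm:var}:}
We use the Fock space identity \cite[Theorem 18.6]{LP}. For square integrable functionals $U,U'$ of $N$,
\[
\Cov(U,U')=\sum_{j\ge1}\frac1{j!}\langle\E D^jU,\E D^jU'\rangle_{L^2(\nu^j)},
\]
where $D_zU=U(N+\delta_z)-U(N)$ and $D^j$ is the $j$-fold iterate. Write $\Delta_yK=K(\cdot+y)-K$, and assume $\E K(\xi)^2<\infty$. By \eqref{poisson}, the $j$th kernel of $K(X(t))$ is $H_j(x_t(z_1),\dots,x_t(z_j))$, where
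\[
H_j(y_1,\dots,y_j)=\E\Delta_{y_1}\cdots\Delta_{y_j}K(\xi).
\]
This vanishes if some $y_i=0$. By Cauchy--Schwarz in the variables $r_1,\dots,r_j$ and \eqref{scaling}, the $j$th inner product for $K(X(s))$ and $K(X(t))$ is at most $\rho_{st}^j\|H_j\|_{L^2(\nu_0^j)}^2$ in absolute value. Also $\sum_j\|H_j\|_{L^2(\nu_0^j)}^2/j!=\Var K(\xi)$. With $H=H_1$ and \eqref{compare}, we obtain
\begin{align}
|\Cov(K(X(s)),K(X(t)))|&\le\rho_{st}\Var K(\xi),\label{gebelein}\\
|\Cov(K(X(s)),K(X(t)))|&\le\int|H(x_s)H(x_t)|\,d\nu+2\chi_{st}\Var K(\xi),\label{upper}\\
\Var\sum_{t\in I}K(X(t))&\ge\int\Big(\sum_{t\in I}H(x_t)\Big)^2d\nu .\label{lower}
\end{align}
Inequality \eqref{gebelein} is not new: the maximal correlation of a stable pair was computed by Chang and Chen \cite{CC}.

By \eqref{upper}, \eqref{shell} and \eqref{chain}, part (a) follows once we show $[H]\le C\|K\|_*$. For $|y|\le1$, \eqref{density} gives $|\phi(x-y)-\phi(x)|\le C|y|\phi(x)$, so $|H(y)|\le C|y|\|K\|_*$. This bounds the terms of $[H]$ with $j<0$. By Cauchy--Schwarz, the square of the sum of the other terms is at most
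\[
C\int_{|y|\ge1}H^2\ell^2d\nu_0\le C\iint K(x)^2\big(\phi(x-y)+\phi(x)\big)\ell(y)^2\phi(y)\,dy\,dx\le C\|K\|_*^2 .
\]
The last step uses $\phi*(\ell^2\phi)\le C\ell^2\phi$, which follows from \eqref{density} by splitting the integral at $|y|=|x|/2$.

For $K(x)=\one\{|x|>u\}$ the function $H$ is even. By \eqref{density}, $H'(y)=\phi(u-y)-\phi(u+y)>0$ for $y>0$, and $H''(0)=-2\phi'(u)>0$. Hence
\begin{equation}\label{Hlower}
H(y)\ge c_uw(y)^2 .
\end{equation}
Now \eqref{lower}, \eqref{compare} and Proposition \ref{prop:sum} give part (b).
\hfill $\Box$

\medskip
{\it Proof of Lemma \ref{lem:dens}:}
Write $x=(x_t)_{t\in I}$ and $\Psi=\Psi_I$. Since the marginals are standard, $\int\min(1,|x|^2)\,d\nu\le C$. Let $\widetilde\Psi(\theta)=\int_{|x|\le1}(1-\cos\theta\cdot x)\,d\nu$. Then $\widetilde\Psi(\theta)\ge\varepsilon|\theta|^\alpha-C$. Its first derivatives are bounded by $C|\theta|$, and its higher derivatives by $C$. So $e^{-\widetilde\Psi}$ and its inverse Fourier transform lie in bounded subsets of the Schwartz space that depend only on $\alpha,l,\varepsilon$. The density $\phi_I$ is the convolution of that inverse transform with a compound Poisson law. This proves the first bound.

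For the second bound we use the interpolation of Houdr\'e, P\'erez-Abreu and Surgailis \cite{HPS}. Split $\theta=(\theta',\theta'')$ and $x=(x',x'')$ according to the partition. By the symmetry of $\nu$,
\begin{equation}\label{cross}
\Psi(\theta',0)+\Psi(0,\theta'')-\Psi(\theta)=\int(e^{i\theta'\cdot x'}-1)(e^{i\theta''\cdot x''}-1)\,d\nu .
\end{equation}
For $v\in[0,1]$, let $g_v$ be the density with exponent $v\Psi(\theta)+(1-v)(\Psi(\theta',0)+\Psi(0,\theta''))$. This is an $S\alpha S$ law with standard marginals, and its exponent is at least $\varepsilon|\theta|^\alpha$. So the first bound applies to $g_v$. Differentiating the characteristic function in $v$ and inverting, we get
\[
\phi_I-\phi_{I'}\otimes\phi_{I''}=\int_0^1\!\int\Delta_{(-x',0)}\Delta_{(0,-x'')}g_v\,d\nu\,dv .
\]
The integrand has $W$-norm at most $Cw(|x'|)w(|x''|)\le C\sum_{s\in I',t\in I''}w(x_s)w(x_t)$. This proves the second bound.

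Finally, \eqref{cross} shows that
\begin{equation}\label{split}
\Psi(\theta)\ge\Psi(\theta',0)+\Psi(0,\theta'')-4\sum_{s\in I',\,t\in I''}\kappa_{st},\qquad|\theta|\le1 .
\end{equation}
Under the last hypothesis of the lemma, splitting off one coordinate at a time gives $\Psi(\theta)\ge\sum_t|\theta_t|^\alpha-24\delta\ge1/2$ for $|\theta|=1$. Homogeneity finishes the proof.
\hfill $\Box$

\medskip
{\it Proof of Lemma \ref{lem:sparse}:}
Since $I$ is sparse, $V(I)\le3n$. We may write $X=X'+X''$, where $X',X''$ are independent copies of $2^{-1/\alpha}X$. Let $\tilde\phi$ be the density of $X'(t)$. For bounded $K$, put $\E K=\E K(X(t))$, $\bar K(y)=\E K(y+X''(t))$ and
\[
R_K(y,z)=K(y+z)-\bar K(y)-\bar K(z)+\E K .
\]
This gives the Hoeffding decomposition
\begin{equation}\label{hoeffding}
K(X(t))-\E K=\big(\bar K(X'(t))-\E K\big)+\big(\bar K(X''(t))-\E K\big)+R_K(X'(t),X''(t)).
\end{equation}
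The kernel $R_K$ integrates to zero against $\tilde\phi$ in each argument separately. We treat the first two terms, which are smooth, by second moments, and the last term by fourth moments.

Let $\eta=2^{-j}$, and let $\mathcal J_j$ be the set of intervals $(k\eta,(k+1)\eta]$, $k\in\Z$. For $K=\one_J$, write $R_J=R_K$. Let $G(J)$ be the increment of $G$ over $J$.

{\it Step 1: the remainder.} We claim that
\begin{equation}\label{fourth}
\sum_{J\in\mathcal J_j}\E\Big(\sum_{t\in I}R_J(X'(t),X''(t))\Big)^4\le C(n^2\eta+n).
\end{equation}
We have $\sum_J|R_J|\le4$, and the integral of $|R_J|$ over any unit square is at most $C\eta$. Cut $\R^l\times\R^l$ into products of unit cubes. For $l\le4$, exponents $e_i\in\{1,\dots,4\}$ and any function $\psi$ on $\R^l$, it follows that
\begin{equation}\label{cubes}
\sum_{J\in\mathcal J_j}\iint\prod_{i=1}^l|R_J(y_i,z_i)|^{e_i}\,|\psi(y)\psi(z)|\,dy\,dz\le C\eta^{l-1}\|\psi\|_W^2 .
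\end{equation}
Expand the fourth power in \eqref{fourth}. Consider a quadruple of indices whose set $A$ of distinct values has $l$ elements. Its expectation is the integral of $\prod_iR_J(y_i,z_i)^{e_i}$ against $\tilde\phi_A(y)\tilde\phi_A(z)$, where $\tilde\phi_A$ is the density of $(X'(t))_{t\in A}$. Lemma \ref{lem:dens} applies to this density, since rescaling only changes the constants. By \eqref{cubes}, the quadruples with $l=1$ contribute at most $Cn$, and those with $l=2$ at most $Cn^2\eta$.

If $l\ge3$, some $t\in A$ occurs only once. Since $R_J$ integrates to zero in each argument, we may replace {\it both} factors $\tilde\phi_A$ by $\psi=\tilde\phi_A-\tilde\phi_{A\setminus\{t\}}\otimes\tilde\phi$ without changing the integral. So the quadruple contributes at most
\begin{equation}\label{square}
C\eta^2\max_{s\in A\setminus\{t\}}\kappa_{st}^2 .
\end{equation}
For $l=3$ these terms sum to at most $Cn^2\eta^2$, by sparseness. For $l=4$, let $e\subset A$ be a pair with the largest $\kappa$, and choose $t\notin e$. Then the maximum in \eqref{square} is at most $\kappa_e\kappa_{e'}$ for a pair $e'\ne e$ in $A$. Summed over distinct $t_1,\dots,t_4\in I$, each of $\kappa_{t_1t_2}\kappa_{t_3t_4}$ and $\kappa_{t_1t_2}\kappa_{t_2t_3}$ gives at most $\delta^2n^2$. This proves \eqref{fourth}.

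{\it Step 2: the smooth terms.} The first term of \eqref{hoeffding} contributes $\int_J\zeta(u)\,du$ to $G(J)$, where
\[
\zeta(u)=n^{-1/2}\sum_{t\in I}\big(\tilde\phi(u-X'(t))-\phi(u)\big).
\]
By Theorem \ref{thm:var}(a),
\[
\int\E\zeta(u)^2du\le C\int\E\big[\tilde\phi(u-2^{-1/\alpha}\xi)^2\ell(\xi)^2\big]du\le C .
\]
Hence $\E\sup_J(\int_J\zeta)^2\le C\eta$ by Cauchy--Schwarz. The second term of \eqref{hoeffding} has the same law. Together with \eqref{fourth}, this gives
\begin{equation}\label{level}
\|\Gamma_j\|_2\le C(2^{-j/4}+n^{-1/4}),\qquad\Gamma_j:=\sup_{J\in\mathcal J_j}|G(J)| .
\end{equation}

{\it Step 3: chaining.} Let $u_k=2^{-k}\lfloor2^ku\rfloor$ and $j'=\max(j,\lceil\log_2n\rceil)$. By the monotonicity of distribution functions, $|G(u)-G(u_{j'})|\le\Gamma_{j'}+C\sqrt n\,2^{-j'}$. Also $|G(u_k)-G(u_{k-1})|\le\Gamma_k$, and $|G(u_j)-G(v_j)|\le\Gamma_j$ if $|u-v|\le2^{-j}$. Summing \eqref{level} over the levels from $j$ to $j'$ proves \eqref{modulus}.

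For \eqref{tail} we use the Rademacher--Menshov argument. By symmetry, consider $u>0$. Theorem \ref{thm:var}(a) and \eqref{density} show that $\E G(2^i)^2\le C(i+1)^22^{-i\alpha}$. They give the same bound for the sum of $\E G(J)^2$ over any partition of $(2^i,2^{i+1}]$ into intervals. For a grid point $u$, the interval $(2^i,u]$ is a disjoint union of dyadic intervals, at most one from each of $i+j+1$ generations. This proves \eqref{tail}. The last assertion follows from \eqref{modulus} and \eqref{tail} with $j=0$.
\hfill $\Box$

\medskip
{\it Proof of Theorem \ref{thm:KS}:}
We split the sample into sparse sets, in the spirit of Janson \cite{Janson}, using a colouring argument of Lov\'asz \cite{Lovasz}. By Proposition \ref{prop:sum}, every $I\subset\{1,\dots,n\}$ satisfies $\sum_{s,t\in I}\kappa_{st}\le C_1V(I)\le C_1\Lambda|I|$. So at least half of the $t\in I$ have $\sum_{s\in I}\kappa_{st}\le2C_1\Lambda$. Remove these indices and repeat. We get a partition $I_0,I_1,\dots$ of $\{1,\dots,n\}$ with $|I_k|\le2^{-k}n$, such that all row sums of $\kappa$ within $I_k$ are at most $2C_1\Lambda$.

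Let $m=\lceil2C_1\Lambda/\delta\rceil$. Then $m\le C\Lambda$, because $\Lambda\ge2$. Colour $I_k$ with $m$ colours so as to minimize the sum of $\kappa_{st}$ over pairs $s\ne t$ of equal colour. For each $t$, some colour carries at most $2C_1\Lambda/m\le\delta$ of the off-diagonal row sum of $t$. By minimality, the colour of $t$ carries no more. Thus every colour class is sparse. Let $n_{k1},\dots,n_{km}$ be the class sizes. By Lemma \ref{lem:sparse},
\[
n\big\|\sup_u|F_n(u)-F(u)|\big\|_2\le C\sum_k\sum_{i=1}^m\sqrt{n_{ki}}\le C\sum_k\sqrt{m|I_k|}\le C\sqrt{\Lambda n}.
\]
This is part (a). Under Assumption 2 we have $\Lambda\le T_n$, which gives the upper bound in (b). By Theorem \ref{thm:var}(b) and Proposition \ref{prop:sum},
\[
4n^2\,\E\sup_u|F_n(u)-F(u)|^2\ge\Var M_n(1)\ge cV_n\ge cnT_n ,
\]
which is the lower bound.
\hfill $\Box$

\medskip
{\it Proof of Theorem \ref{thm:dich}, summable case:}
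Constants may now depend on the series, on $k$ and on $K$. Proposition \ref{prop:sum} gives $\sum_t\kappa(t)<\infty$.

{\it Step 1: bounded Lipschitz $K$.} Following an idea of Newman \cite{Newman}, we dominate by an associated sequence. Choose $b_0$ with $|K(y+x)-K(y)|\le b_0\sum_iw(x_i)$ for $x,y\in\R^k$, and put
\[
U(t)=\sum_{i=0}^{k-1}\int w(x_{t+i})\,d(N-\nu).
\]
The law of $\{(X(t),U(t))\}$ is determined by the L\'evy measures of $X$, so this sequence is stationary. The covariances $\Cov(U(0),U(t))=\sum_{0\le i,i'<k}\kappa(t+i-i')$ are summable.

For $b>b_0$, adding a point to $N$ decreases none of the variables $bU(t)\pm K(\X(t))$. These variables are therefore jointly associated. In detail, for finitely many indices, restrict $N$ to the set $\{\max_t|x_t|>\varepsilon\}$, which has finite measure. Increasing functions of a Poisson process are nonnegatively correlated \cite[Theorem 20.4]{LP}, and association is preserved in the limit $\varepsilon\to0$. In particular, the four covariance sequences between $bU\pm K$ at time $0$ and $bU\pm K$ at time $t$ are nonnegative. They add up to $4b^2\Cov(U(0),U(t))$, so each is summable.

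The theorem of Newman and Wright \cite{NW} states that a nondegenerate, stationary, associated, square integrable sequence with summable covariances satisfies Donsker's invariance principle. It applies to $bU+K$ for every $b>b_0$. The limiting variance is a quadratic polynomial $q(b)$ with $q(0)=\sigma^2(K)$. Using two values of $b$, we see that the normalized partial sum processes of $U$ and $K$ are jointly tight. Any limit point $(W_U,W_K)$ is continuous and has moments of all orders. For $b>b_0$, the process $bW_U+W_K$ is a Brownian motion with variance $q(b)$. Its mixed moments and the corresponding Gaussian moments are polynomials in $b$, so they also agree at $b=0$. Hence $W_K$ is a Brownian motion with variance $\sigma^2(K)$.

{\it Step 2: bounded measurable $K$.} The variables $X(0),\dots,X(k-1)$ are linearly independent. Otherwise, by stationarity, all $X(t)$ with $t\ge0$ would lie in a finite dimensional space. The elements of unit scale in that space form a compact set. This would force $\limsup_{t\to\infty}\tau(t)=2$, a contradiction. So the exponent of $\X(0)$ is at least $2\varepsilon|\theta|^\alpha$ for some $\varepsilon>0$. By \eqref{split}, there is $m\ge k$ such that Lemma \ref{lem:dens} applies, with this $\varepsilon$, to any union of at most four blocks $\X(t)$ whose starting points are at mutual distance at least $m$. Put $\kappa^*(t)=\sum_{|i|<k}\kappa(t+i)$. Then
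\[
|\Cov(K(\X(0)),K(\X(t)))|\le C\|K\|_\infty^2\kappa^*(t),\qquad|t|\ge m,
\]
with $C$ independent of $K$. Choose uniformly bounded Lipschitz functions $K_j$ with $K_j(\X(0))\to K(\X(0))$ in $L^2$. By dominated convergence, the sum of the absolute covariances of $(K-K_j)(\X(t))$ tends to zero. Step 1 now gives the convergence of the finite dimensional distributions in (a).

For tightness, use \eqref{hoeffding} with blocks in place of single observations. By Lemma \ref{lem:dens}, $\bar K$ is bounded and Lipschitz, so Step 1 covers the first two terms. Let $R(t)=R_K(\X'(t),\X''(t))$, and consider four indices in one residue class modulo $m$. If $t$ occurs only once among them, the replacement of both densities that led to \eqref{square} gives
\[
|\E R(t_1)R(t_2)R(t_3)R(t_4)|\le C\|\psi\|_{L^1}^2\le C\max_{t_i\ne t}\kappa^*(t_i-t)^2 .
\]
Since $\kappa^*$ is summable, the count following \eqref{square} applies. The quadruples with at most two distinct values are handled by the boundedness of $R$. Adding the $m$ residue classes, we get $\E(\sum_{t=a+1}^{a+n}R(t))^4\le Cn^2$ for all $a,n$. By Kolmogorov's criterion, the polygonal partial sum processes of $R$ are tight in $C[0,1]$. They differ from the step processes by $O(n^{-1/2})$. This proves (a).

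{\it Step 3: parts {\rm(b)} and {\rm(c)}.} Bounded functions are dense for $\|\cdot\|_*$, and $V_n\le Cn$. So (b) follows from (a) and Theorem \ref{thm:var}(a). In (c), the finite dimensional distributions converge by (a) and the Cram\'er--Wold device. For $m$ large, the intersection of $\{1,\dots,n\}$ with any residue class modulo $m$ is sparse. Then \eqref{modulus} gives asymptotic uniform equicontinuity on $\R$. Combining it with \eqref{tail}, and letting first $i$ and then $j$ tend to infinity, we also get
\[
\lim_{i\to\infty}\limsup_{n\to\infty}\Big\|\sup_{|u|\ge2^i}\sqrt n\,|F_n(u)-F(u)|\Big\|_2=0 .
\]
These two facts give tightness in $\ell^\infty(\R)$ and continuity of the limit.
\hfill $\Box$

\medskip
{\it Proof of Theorem \ref{thm:dich}, non-summable case:}
We follow Chatterjee's principle \cite{Chat}: a statistic must fluctuate if a mild change of measure moves it far. Here the change adds Poisson points, and its effect is detected by a second difference. Fix $u>0$ and $L\ge1$. Constants may depend on $u$ and on the series, but not on $L$, $n$ or the centering. Put
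\[
\mathcal N=\#\{1\le t\le n:|x_t|>1\},\qquad v(m)^2=\int\min(\mathcal N,m)^2d\nu .
\]
Call a pair $(s,t)\in\{1,\dots,n\}^2$ {\it close} if $s=t$ or $\kappa_{st}>\delta$. Let $g_n$ be the number of close pairs.

{\it Step 1: for all large $n$ there is an integer $m$ with}
\begin{equation}\label{choice}
m\ge L\sqrt n,\qquad m^2\ge g_n,\qquad v(m)\ge cm .
\end{equation}
It suffices to prove the last inequality for both $m_1=\lceil\sqrt{g_n}\rceil$ and $m_2=\lceil L\sqrt n\rceil$, and to take the larger one.

By \eqref{compare}, there is $\varepsilon>0$ such that $\nu(|x_s|>1,|x_t|>1)\ge2\varepsilon$ for each close pair. If $\nu(\mathcal N>m_1)\ge\varepsilon$, then $v(m_1)^2\ge\varepsilon m_1^2$. Otherwise
\[
v(m_1)^2\ge\sum_{s,t=1}^n\nu(|x_s|>1,|x_t|>1,\mathcal N\le m_1)\ge\varepsilon g_n\ge\varepsilon m_1^2/4 .
\]
For $m_2$, write
\[
\frac{v(m_2)^2}{n}=\frac1n\sum_{t=1}^n\int_{|x_t|>1}\frac{\min(\mathcal N,m_2)^2}{\mathcal N}\,d\nu .
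\]
The integrand equals $\mathcal N$ if $\mathcal N\le m_2$, and is at least $L^2$ otherwise. By stationarity, the image of $\nu$ restricted to $\{|x_t|>1\}$ under $(x_{t+j})_{j\in\Z}$ does not depend on $t$. Shift each term to $t=0$, and let $\mathcal N_\infty=\#\{t\in\Z:|x_t|>1\}$. Fatou's lemma gives
\[
\liminf_{n\to\infty}\frac{v(m_2)^2}{n}\ge\int_{|x_0|>1,\ \mathcal N_\infty<\infty}\mathcal N_\infty\,d\nu+L^2\,\nu(|x_0|>1,\ \mathcal N_\infty=\infty).
\]
By Proposition \ref{prop:sum}, $\int_{|x_0|>1}\mathcal N_\infty\,d\nu=c_0\sum_k\chi(k)=\infty$. So either the first term is infinite or the measure in the second term is positive. In both cases \eqref{choice} follows, with $c$ independent of $L$.

{\it Step 2: the perturbation.} Let $v=v(m)$ and $h=\min(\mathcal N,m)/v$, so that $\int h^2d\nu=1$. The measure $h\nu$ is finite and invariant under $r\mapsto-r$. Let $\{z_i\}$ be a Poisson process with intensity $h\nu$, independent of $N$, and put $Y(t)=\sum_ix_t(z_i)$. Then $X+Y$ is given by \eqref{poisson} for a Poisson process with intensity $(1+h)\nu$. The law of that process has density $e^{-\int h\,d\nu}\prod_{z\in N}(1+h(z))$ with respect to the law of $N$. The second moment of this density is $\exp\int h^2d\nu=e$. Since $Y$ is symmetric, Cauchy--Schwarz gives, for every measurable set $A$ of paths,
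\begin{equation}\label{contig}
\PP(X\pm Y\in A)\le\sqrt{e\,\PP(X\in A)} .
\end{equation}

Let $U=\sum_{t=1}^nw(Y(t))^2$. We claim that
\begin{equation}\label{Ularge}
\PP(U\ge cv)\ge c .
\end{equation}
Let $E(z)$ consist of the first $\min(\mathcal N(z),m)$ indices $t\in\{1,\dots,n\}$ with $|x_t(z)|>1$. Put $b_t=\int h\,\one\{t\in E\}\,d\nu$. Then $\sum_tb_t=v$, and $b_t\le\sqrt{c_0}$ by Cauchy--Schwarz. So $t\in\bigcup_iE(z_i)$ with probability $1-e^{-b_t}\ge cb_t$. Given the points up to the signs of their $r$-coordinates, those signs are independent and fair. If $t\in E(z_i)$, then at least one of the two signs of $z_i$ makes $|Y(t)|>1$, whatever the other signs are. Hence
\[
U':=\#\Big\{t\in\bigcup_iE(z_i):|Y(t)|>1\Big\}\le U
\]
has mean at least $cv$. Also $U'\le\sum_i|E(z_i)|$, and the second moment of this sum is $v^2+\int h|E|^2d\nu\le v^2+mv\le Cv^2$. The Paley--Zygmund inequality proves \eqref{Ularge}.

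{\it Step 3: the second difference.} Let $K(x)=\one\{|x|>u\}$ and $Q=\sum_{t=1}^nQ_t$, where
\[
Q_t=K(X(t)+Y(t))+K(X(t)-Y(t))-2K(X(t)).
\]
By \eqref{Hlower}, $\E[Q\mid Y]=2\sum_tH(Y(t))\ge cU$. If $(s,t)$ is not close, move both second differences onto the density of $(X(s),X(t))$. The derivative bounds of Lemma \ref{lem:dens} give
\[
|\E[Q_sQ_t\mid Y]|\le Cw(Y(s))^2w(Y(t))^2 .
\]
For close pairs we use $|Q_sQ_t|\le4$. Thus $\E[Q^2\mid Y]\le CU^2+4g_n$. On the event in \eqref{Ularge}, this is at most $CU^2$ by \eqref{choice}. A conditional use of the Paley--Zygmund inequality gives constants $c_1,c_2>0$ with
\[
\PP(Q>4c_1L\sqrt n)\ge c_2 .
\]
On this event, for any $a$, the exceedance count of at least one of $X$, $X+Y$, $X-Y$ differs from $a$ by more than $c_1L\sqrt n$. Let $P=\PP(|M_n(u)-a|>c_1L\sqrt n)$. By \eqref{contig}, $c_2\le P+2\sqrt{eP}$. So, for all large $n$, $P$ is bounded below by a positive constant independent of $a$ and $L$. This proves \eqref{nontight}. Each of (a), (b), (c) would make $(M_n(u)-\E M_n(u))/\sqrt n$ tight, so each fails.
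\hfill $\Box$

\medskip
{\it Proof of Theorem \ref{thm:L2}:}
Assume (a). Since $\chi\le\rho$, the co-difference is absolutely summable, and Theorem \ref{thm:dich} gives (b) for bounded $K$. By \eqref{gebelein}, $\Var S_n(K,1)\le\E K(\xi)^2\sum_k\rho(k)$. So (b) follows by truncation. Clearly (b) implies (c).

Assume (c). By \eqref{nontight}, $\sum|\tau(k)|<\infty$. The maps $K\mapsto S_n(K,1)$ are continuous and linear from the Banach space $L^2(\phi(x)dx)$ to the topological vector space $L^0(\PP)$, and they are pointwise bounded. By the Banach--Steinhaus theorem they are equicontinuous. So there is $b$ such that $\PP(|S_n(K,1)|>b)\le1/4$ for all $n$ whenever $\E K(\xi)^2\le1$. For bounded $K$, the central limit theorem then gives
\begin{equation}\label{BS}
\sigma^2(K)\le b^2\,\E K(\xi)^2 .
\end{equation}
Take $K(x)=\min(|x|,A)^{\alpha/2}$ with $A\ge2$. Then $\E K(\xi)^2\le C\log A$. This $K$ is a positive mixture of the functions $\one\{|x|>u\}$, so $H\ge0$ by \eqref{Hlower}. Since $\PP(|\xi+y|\ge|y|)\ge1/2$, there is $y_0$, depending only on $\alpha$, with
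\[
H(y)\ge\tfrac12K(y)-\E|\xi|^{\alpha/2}\ge\tfrac14|y|^{\alpha/2},\qquad y_0\le|y|\le A .
\]
By \eqref{lower},
\[
\sigma^2(K)\ge\sum_k\int H(x_0)H(x_k)\,d\nu\ge c\sum_k\int_{f_0f_k\ne0}|f_0f_k|^{\alpha/2}\log_+\frac{A\min(|f_0|,|f_k|)}{y_0\max(|f_0|,|f_k|)}\,d\mu .
\]
Divide by $\log A$ and let $A\to\infty$. Fatou's lemma and \eqref{BS} give $\sum_k\rho(k)\le Cb^2$.
\hfill $\Box$

\medskip
{\it Proof of Corollary \ref{cor:MA}:}
Take counting measure on $\Z$ for $\mu$, and $f_t(j)=a_{t-j}$. Then
\[
\sum_k\chi(k)=\sum_{i,j}\min(|a_i|,|a_j|)^\alpha=\sum_{j\ge1}(2j-1)(a_j^*)^\alpha,\qquad
\sum_k\rho(k)=\Big(\sum_j|a_j|^{\alpha/2}\Big)^2 .
\]
Apply Proposition \ref{prop:sum} and Theorems \ref{thm:dich} and \ref{thm:L2}.
\hfill $\Box$

\medskip
{\it Proof of Theorem \ref{thm:artfima}:}
The Kolmogorov--Smirnov error is scale invariant. By Theorem \ref{thm:KS}, we need the order of $T_n$ for the normalized series. For a coefficient sequence $a$, put
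\[
\|a\|_{(n)}^2=\sum_{j\in\Z}\int\Big(\sum_{t=1}^nw(ra_{t-j})\Big)^2\nu_0(dr).
\]
Then $\|a\|_{(1)}^2=c\sum_j|a_j|^\alpha$, and Proposition \ref{prop:sum} gives $nT_n\asymp\|a\|_{(n)}^2/\|a\|_{(1)}^2$. The functional $\|\cdot\|_{(n)}$ is countably subadditive, shift invariant, increasing in each $|a_j|$, and homogeneous of degree $\alpha/2$. Hence
\[
\|a*a'\|_{(n)}\le\|a\|_{(n)}\sum_j|a'_j|^{\alpha/2}.
\]
The coefficients of $\Theta/\Phi$ and $\Phi/\Theta$ decay geometrically, so the ARMA factor changes $\|a\|_{(n)}$ by a factor bounded above and below. The coefficients of $(1-e^{-\lambda}z)^{-d}$ are $e^{-\lambda j}\Gamma(j+d)/(\Gamma(d)\,j!)$. In absolute value they are comparable to $(j+1)^{d-1}e^{-\lambda j}$, uniformly in $j$ and $\lambda$. With $\gamma=\alpha(1-d)$, we may therefore assume that
\[
|a_j|^\alpha=b_j:=(j+1)^{-\gamma}e^{-\alpha\lambda j},\quad j\ge0,\qquad
\chi(k)=\frac{\sum_j\min(b_j,b_{j+k})}{\sum_jb_j},\quad k\ge0 .
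\]
Recall that $T_n\asymp\sum_{k=0}^{n-1}\chi(k)$.

Suppose that $\gamma<1$. Then $\sum_jb_j\asymp\lambda^{\gamma-1}$. We have $\chi(k)\le1$ and $\sum_k\chi(k)\le(\sum_j\sqrt{b_j})^2/\sum_jb_j\le C/\lambda$. For $0\le k\le1/\lambda$, the terms with $1/\lambda\le j\le2/\lambda$ give $\chi(k)\ge c$. So $T_n\asymp m$.

Suppose that $\gamma\ge1$. Then $b_j$ decreases, and
\[
\sum_{k=0}^{n-1}\chi(k)=\frac{\sum_j\min(j+1,n)b_j}{\sum_jb_j}\asymp
\frac{\sum_{1\le j\le m}j^{1-\gamma}+m\sum_{m<j\le1/\lambda}j^{-\gamma}}{\sum_{1\le j\le1/\lambda}j^{-\gamma}} .
\]
Here we used that, in both sums, the terms beyond $1/\lambda$ add at most a constant multiple of the earlier ones. For $\gamma>1$ the formula also holds with $\lambda=0$. Evaluating it for $\gamma>2$, $\gamma=2$, $1<\gamma<2$ and $\gamma=1$ gives the first four cases.
\hfill $\Box$

\end{document}
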